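# Cryptanalytic Extraction of Multi-Head Softmax Attention without Duplicate Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. extract a multi-head softmax attention layer by repeating one token $s$ times and reading the heads off the poles of a rational function of $s$. We ask whether a provider can protect the parameters by making repetition impossible, either by rejecting prompts that use a vocabulary token twice or by adding positional embeddings.

We show that both defenses fail once the vocabulary, or the context, is polynomially large. The reason is that duplicates can be synthesized. For every attention layer, and every token outside a small exceptional set, the output on a random prompt with $s$ copies of that token can be computed from prompts that repeat nothing. This gives a polynomial-time, non-adaptive attack that recovers all canonical parameters from finite-precision outputs. It applies to any public embeddings in general position, and the heads may be exponentially close to one another. A size condition is necessary: with as many tokens as dimensions, rejecting duplicates can force exponentially many queries.

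**Keywords:** Cryptanalysis · Multi-head attention · Duplicate tokens · Model extraction.

## 1 Introduction

Cryptanalytic extraction, introduced by Carlini, Jagielski, and Mironov [4], treats the weights of a network as a key to be recovered from chosen queries. When an attack uses queries of a recognizable form, the provider will want to know whether refusing those queries is enough.

For softmax attention, Bhattamishra et al. [3] recover one head from short sequences of real vectors. Wang et al. [17] and Kim and Kim [14] recover any number of heads with *duplicate-token probes*. The response to $s$ copies of a token is rational in $s$ and has one pole per head. Later attacks with real-valued inputs reach complete blocks and deep stacks [18,19].

A second line of work uses discrete inputs. Chen and Li [5] learn a layer from random sign vectors, in time exponential in the number of heads. Chen et al. [6] recover deep decoders from token IDs by repeating a background token many times. They note that rotary positional encoding destroys the exact rational response, and they replace it with an asymptotic expansion. Their end-to-end recovery, like that of [20], is established experimentally. Without repeated tokens, an attention layer has the form of a mixture of multinomial logits observed on subsets. Parameter recovery for such mixtures is already delicate with two components [7,16].

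In this work, we ask whether the duplicates are needed at all. A ban is pointless on real inputs, since nearly equal vectors evade it. On a finite vocabulary it is easy to enforce, and it leaves only the values $s=0$ and $s=1$ of a rational function of degree $H$. We show that the missing values can nevertheless be computed.

### 1.1 Our contributions

**Synthetic duplicates.** We simulate prompts containing repeated tokens from a table of duplicate-free queries (Theorem 2). The simulation needs no separation between heads and no knowledge of the embeddings. It works for all tokens outside an exceptional set, whose size is polynomial in the number of heads, the number of copies, the score range and the number of bits requested, and only logarithmic in the vocabulary size. An entropy argument shows that a random prompt with extra copies of a token has a duplicate-free *twin* with almost the same internal state. A linear program then evaluates the model on the twin without finding it.

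**Extraction of the canonical representative.** We recover all parameters $(W_g,v_g)$ in polynomial time, both behind a duplicate filter and under additive positional embeddings (Theorem 3). To our knowledge, this is the first proof of parameter recovery from discrete, duplicate-free prompts in time polynomial in the number of heads.

**Small vocabularies can be protected.** With $d$ tokens in dimension $d$, telling an $H$-head model from the zero function can take $2^{\Omega(\min\{d,H^{1/3}\})}$ duplicate-free queries, even with exact outputs (Theorem 1).

**Table 1.** Comparison with the closest results.

| Reference | Inputs | Repeats a token | Recovered object | Guarantee |
|---|---|---|---|---|
| [3] | real vectors | no | one head | polynomial time |
| [14,17] | real vectors | yes | $H$ heads | polynomial time |
| [5] | random sign vectors | no | accurate predictor | exponential in $H$ |
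| [6] | token IDs, secret embeddings | yes | deep decoder | experimental |
| This work | token IDs, public embeddings | no | $H$ heads | polynomial time |

## 2 Preliminaries

### 2.1 Basic Definitions and Notions

Unmarked norms are Euclidean for vectors and spectral for matrices. We write $e_i$ for a standard basis vector.

**Definition 1 (Multi-head Attention).** For a sequence $X$ of vectors in $\mathbb R^d$ whose last entry is the query token $z$, let

$$f_\theta(X)=\sum_{g=1}^{G}\frac{\sum_{x\in X}\exp(x^\top W_gz)\,x^\top v_g}{\sum_{x\in X}\exp(x^\top W_gz)}.\tag{1}$$

Following [17], we take $\theta=\{(W_g,v_g)\}_{g\le G}$ to be *canonical*: the $W_g$ are distinct and the $v_g$ are nonzero.

**Definition 2 (Duplicate-Free Interfaces).** Let $t_1,\dots,t_n\in\mathbb Q^d$ be public.

- In the *filtered interface*, these vectors are the vocabulary. A prompt is a sequence of distinct vocabulary vectors.
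- In the *positional interface*, they are positional embeddings, and a second public list gives the symbol embeddings. A prompt is a sequence $(u_1+t_1,\dots,u_n+t_n)$ in which each $u_i$ is a symbol embedding.

**Definition 3 (Spread List).** A list of vectors is *$b$-spread* if at most $d$ of its members lie within distance $2^{-b}$ of any affine hyperplane.

This is general position, measured in bits. Any list in the unit ball with $\ell$-bit coordinates and no $d+1$ members on a hyperplane is $O(d(\ell+\log d))$-spread, by Cramer's rule. A $b$-spread list and its translates have two immediate properties.

- **(S1)** An affine function whose gradient has norm at least $\epsilon$ has absolute value at least $2^{-b}\epsilon$ at all but $d$ members.
- **(S2)** If an affine function is known to within $\epsilon$ at $d+1$ members, interpolation gives its gradient to within $2^b\epsilon$.

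### 2.2 Adversarial Goals and Assumptions

The adversary seeks $\theta$, up to the order of the heads.

- **Known architecture.** The dimension $d$, a bound $H\ge G$, and the numbers $b,\Lambda\ge1$ below are known.
- **Bounded scores and values.** Public vectors and entries of prompts have norm at most $1$. Also $\|W_g\|\le\Lambda$ and $\|v_g\|\le1$.
- **Finite-precision outputs.** The oracle $\mathcal O$ returns $f_\theta(X)$ with an arbitrary error of size at most $\eta$.
- **Non-degeneracy.** The public lists are $b$-spread. The norms $\|v_g\|$, $\|v_g-v_h\|$ and $\|W_g-W_h\|$ are at least $2^{-b}$ for $g\ne h$. In the positional interface, so is $\|W_g\|$.

### 2.3 Slots

We describe both interfaces by $N=n-1$ binary *slots*. Fix the query token $z$. In the filtered interface, the slots are the other tokens, and $y_i=1$ means that $t_i$ is present. In the positional interface, also fix two symbols $u,u'$. Position $i<n$ holds $u+t_i$ if $y_i=0$, and $u'+t_i$ if $y_i=1$. We call the choice of $z$, or of $(z,u,u')$, a *setting*.

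**Definition 4 (Slot Response).** An *$(H,\Gamma)$-response* is a function

$$F(y)=\sum_{g=1}^G\frac{A_g(y)}{D_g(y)},\qquad G\le H,$$

where $A_g,D_g$ are affine on $\mathbb R^N$ and satisfy $1\le D_g\le\Gamma$ and $|A_g|\le D_g$ on $\{0,1\}^N$. The *state* of $y$ is $\sigma(y)=(A_g(y),D_g(y))_{g\le G}$.

Multiplying each numerator and denominator of (1) by $\exp(\Lambda)$ shows that every setting gives such a response, with $\Gamma=n\exp(2\Lambda)$. Only Boolean $y$ can be queried, and we write $\mathcal O(y)$ for the answer.

The state controls the output. If $y$ is Boolean and $y'\in\mathbb R^N$, then

$$\|\sigma(y')-\sigma(y)\|_\infty\le\epsilon\le\tfrac12\quad\Longrightarrow\quad|F(y')-F(y)|\le4H\epsilon,\tag{2}$$

because $A'/D'-A/D=\big((A'-A)-(A/D)(D'-D)\big)/D'$.

## 3 From Duplicate-Token Recovery to Duplicate-Free Barriers

### 3.1 Prior Recovery with Duplicates

We first restate the rational response of [14,17] in terms of slots.

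**Lemma 1 (Rational response).** *Fix a Boolean background $y$. For $m\in\mathbb N^N$, define the linear forms*

$$w_g(m)=\frac{D_g(y+m)-D_g(y)}{D_g(y)},\qquad a_g(m)=\frac{A_g(y+m)-A_g(y)-A_g(y)w_g(m)}{D_g(y)}.$$

*Wherever the denominators are nonzero,*

$$B_m(s):=\frac{F(y+sm)-F(y)}{s}=\sum_{g=1}^G\frac{a_g(m)}{1+s\,w_g(m)}.\tag{3}$$

*Proof.* By affinity, $D_g(y+sm)=D_g(y)(1+sw_g)$ and $A_g(y+sm)=A_g(y)(1+sw_g)+s\,a_gD_g(y)$. Divide and sum over $g$. □

The values $B_m(1),\dots,B_m(2H)$ separate the heads. Our interfaces offer at most the first of them.

### 3.2 Barrier I: A Small Vocabulary Can Hide the Whole Model

**Theorem 1 (Exponential lower bound).** *Let $1\le k<d$ and $H\ge(k+1)^3$. Consider the filtered interface with vocabulary $e_1,\dots,e_d$ and exact outputs. An attack that decides with probability $2/3$ whether the model vanishes on all admissible prompts needs at least $(2^k-1)/3$ queries. This holds under the assumptions of Section 2.2, with $b$ and $\Lambda$ polynomial in $d$.*

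*Proof.* We combine heads that compute reciprocals, as in [13], with a product of the kind used for switching components in discrete tomography [11].

Fix a nonempty $S\subseteq\{1,\dots,k\}$. Describe a prompt ending in $e_d$ by $y\in\{0,1\}^{d-1}$, and put

$$\Delta(y)=\sum_{i\in S}(1-y_i)+\sum_{i\le k,\ i\notin S}y_i,\qquad T(y)=1+(k+1)\sum_{i<d}y_i.$$

Expand $\prod_{j=1}^k(\xi-\tau^j)=\sum c_{pq}\xi^p\tau^q$. There are at most $(k+1)^3$ nonzero terms, and

$$F_S(y):=\sum_{p,q}\frac{c_{pq}}{T(y)+p\Delta(y)+q}=\int_0^1\tau^{T(y)-1}\prod_{j=1}^k\big(\tau^{\Delta(y)}-\tau^j\big)\,d\tau.$$

Since $\Delta(y)\in\{0,\dots,k\}$, this is positive when $\Delta(y)=0$ and zero otherwise.

As $p\le k$, each denominator equals $r_d+\sum_{i<d}r_iy_i$ for positive integers $r_i$. The corresponding term is the head with

$$W=(\ln r_1,\dots,\ln r_d)^\top e_d^\top,\qquad v=(c_{pq}/r_d)\,e_d.$$

Different terms give different matrices. If the query token is not $e_d$, all heads attend uniformly, and the output is a multiple of $\sum c_{pq}/r_d=F_S(0)=0$.

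Thus each admissible prompt has nonzero output for at most one $S$. For uniformly random $S$, an attack making $q_0$ queries distinguishes $F_S$ from the zero model with advantage at most $q_0/(2^k-1)$. This gives the bound.

Finally, add to the value vectors distinct integer multiples of $(1,\dots,1)$, of polynomial size and with sum zero. This separates them without changing the function. Dividing all of them by a common factor $2^{O(d)}$ gives the required norms. □

### 3.3 Barrier II: Substitutes for a Duplicate Are Hard to Find

With a large vocabulary, one might replace a repeated token by a combination of other tokens that has the same effect on the state. Rational interpolation needs that replacement to be exponentially accurate. Finding it is a multidimensional subset-sum problem on secret numbers. Even for known numbers, no polynomial-time algorithm is known for balancing to such accuracy [12]. Our attack therefore uses only the existence of replacements.

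## 4 Synthetic Duplicates via Twin Prompts

Throughout this section, $F$ is an arbitrary $(H,\Gamma)$-response and $0<\eta\le1/2$. Set

$$\zeta=\frac{\eta}{4H},\qquad R=2H\big(\lfloor\log_2\Gamma\rfloor+1\big)\big\lceil\log_2(H/\eta)\big\rceil.$$

### 4.1 Attack Overview

We reserve two random blocks of slots, $P$ and $Q$, and sample random bit patterns on each. A signed combination of patterns on $P$ acts as a virtual prompt. We switch on slot $i$ and look for a new combination, with slot $i$ off, that gives the same responses against the sampled patterns on $Q$. The token has then been absorbed into the virtual prompt, and its slot can be used again.

**Algorithm 1** SyntheticDuplicates

*Input:* a set $J$ of at most $r$ slots, a vector $m=e_{i_1}+\dots+e_{i_L}$ with all $i_k\in J$ (repetitions allowed), and a table size $K$.

*Output:* a background $y^\circ$ and an estimate of $F(y^\circ+m)$.

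1. Independently put each slot outside $J$ in $P$ with probability $\rho=1/(2r)$, in $Q$ with probability $\rho$, and otherwise in neither.
2. Draw independent uniform $p_0,\dots,p_K\in\{0,1\}^P$ and $q_0,\dots,q_K\in\{0,1\}^Q$, padded with zeros. Set $y^\circ=p_0+q_0$.
3. Query the matrices $M=[\mathcal O(p_j+q_l)]_{j,l}$ and $M_i=[\mathcal O(p_j+e_i+q_l)]_{j,l}$ for $i\in J$.
4. Set $c_0=(1,0,\dots,0)^\top$. By linear programming, find $c_1,\dots,c_L$ with
$$\|c_k\|_1\le R,\qquad\|c_{k-1}^\top M_{i_k}-c_k^\top M\|_\infty\le7R\eta.\tag{4}$$
5. Return $y^\circ$ and entry $0$ of $c_L^\top M$. Report failure if (4) is infeasible.

All queries are Boolean. Steps 1–3 do not depend on $m$, so one table and one background serve many probes.

Tables of this kind come from automata learning [2]. Solving for all coefficient vectors in one linear program follows Golowich, Liu, and Shetty [9]. In those works, the inputs to be predicted can themselves be queried. Here they cannot, and the twins will justify the extrapolation.

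### 4.2 Random Prompts Span One Another

**Lemma 2 (Spanning).** *Let $P$ be any set of slots, and let $p,p_1,\dots,p_K$ be independent and uniform in $\{0,1\}^P$. With probability at least $1-R/(K+1)$, there is a vector $c$ with $\|c\|_1\le R$ such that*

$$\Big|F(p+y)-\sum_{j=1}^Kc_jF(p_j+y)\Big|\le2R\eta$$

*for every Boolean $y$ supported outside $P$.*

*Proof.* We first approximate the full matrix $[F(p+y)]_{p,y}$ by one of rank at most $R$, using a multipole-type expansion [10].

Fix a head. Write $D_g(p+y)=\phi(p)+\psi(y)$ with $\min\psi=0$, so that $1\le\phi\le\Gamma$. Divide the rows into $\lfloor\log_2\Gamma\rfloor+1$ classes of the form $\xi/2\le\phi(p)<\xi$. Within one class,

$$\sum_{l<k}\frac{(\xi-\phi(p))^l}{(\xi+\psi(y))^{l+1}}=\frac{1-\omega^k}{D_g(p+y)},\qquad\omega=\frac{\xi-\phi(p)}{\xi+\psi(y)}\in[0,\tfrac12].$$

The left side has rank at most $k$, and $[A_g(p+y)]$ has rank at most $2$. Their entrywise product has rank at most $2k$ and is within $2^{-k}$ of $A_g/D_g$. Take $k=\lceil\log_2(H/\eta)\rceil$ and sum over classes and heads. The resulting matrix has rank at most $R$ and entrywise error at most $\eta$.

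Among any $K+1$ rows of this matrix, choose a basis of their span with maximal volume, that is, a barycentric spanner [1]. By Cramer's rule, the remaining rows have coefficients in $[-1,1]$ in this basis. So at most $R$ of the $K+1$ rows fail to be a combination of the others with $\ell_1$-norm at most $R$. By symmetry, the row of $p$ fails with probability at most $R/(K+1)$. Passing back to $F$ costs at most $(R+1)\eta$. □

### 4.3 Twin Prompts

**Definition 5 (Twin).** Let $i\notin P$ and $p,p'\in\{0,1\}^P$. We call $p'$ a *twin* of $p+e_i$ if $\|\sigma(p')-\sigma(p+e_i)\|_\infty\le\zeta$.

Partition $[-\Gamma,\Gamma]^{2G}$ into at most $\Omega=(3\Gamma/\zeta)^{2H}$ cells of side at most $\zeta$. For uniform $p\in\{0,1\}^P$, let $\gamma(P,i)$ be the total variation distance between the laws of the cell of $\sigma(p)$ and the cell of $\sigma(p+e_i)$.

Couple these two cells optimally, and then draw a pattern conditionally on each cell. This gives a *twin coupling*: both $p$ and $p'$ are uniform on $\{0,1\}^P$, and $p'$ is a twin of $p+e_i$ except with probability at most $\gamma(P,i)$.

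The next lemma uses the familiar fact that a short digest of many independent bits says little about most of them; see, for example, Drucker [8].

**Lemma 3 (Most slots have twins).** *Let $I$ contain each slot independently with probability $\rho=1/(2r)$, and set $\gamma_i=\mathbb E\,\gamma(I\setminus\{i\},i)$. Then $\sum_i\gamma_i^2\le4r\ln\Omega$.*

*Proof.* Fix $I$. Let $y$ be uniform on $\{0,1\}^I$, and let $Z$ be the cell of $\sigma(y)$. The bits are independent, so their mutual informations with $Z$ satisfy

$$\sum_{i\in I}\mathrm I(y_i;Z)\le\mathrm I(y;Z)\le\ln\Omega.$$

The laws of $Z$ given $y_i=0$ and given $y_i=1$ are at distance $\gamma(I\setminus\{i\},i)$. Each is at half that distance from the law of $Z$. Pinsker's inequality gives $\mathrm I(y_i;Z)\ge\frac12\gamma(I\setminus\{i\},i)^2$.

Now average over $I$. The event $i\in I$ is independent of $I\setminus\{i\}$, so

$$\sum_i\gamma_i^2\le\sum_i\mathbb E\big[\gamma(I\setminus\{i\},i)^2\big]=\frac1\rho\,\mathbb E\sum_{i\in I}\gamma(I\setminus\{i\},i)^2\le\frac{2\ln\Omega}{\rho}.\qquad\square$$

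### 4.4 The Simulation Theorem

**Theorem 2 (Synthetic duplicates).** *Let $F$ be an $(H,\Gamma)$-response. Let $r,L\ge1$ be integers, $0<\delta<1$, and $0<\eta\le1/(2L)$. There is a set $E$ of slots with*

$$|E|\le512\,rL^2H\delta^{-2}\ln(12H\Gamma/\eta)$$

*and the following property. Let $J$ be any set of at most $r$ slots disjoint from $E$, and let $m\in\mathbb N^N$ be supported on $J$ with $\|m\|_1\le L$. With probability at least $1-\delta$, Algorithm 1 with $K=\lceil4LR/\delta\rceil$ returns $F(y^\circ+m)$ to within $16LR^2\eta$, and $1/2\le D_g(y^\circ+m)\le2\Gamma$ for all $g$.*

*Proof.* Let $E=\{i:\gamma_i>\delta/(8L)\}$. Lemma 3 bounds its size. We treat $\|m\|_1=L$; a shorter probe only has fewer steps.

*The twins.* Each of $P$ and $Q$ is distributed as the set $I$ of Lemma 3, conditioned on $I\cap J=\emptyset$. That event has probability at least $1/2$. Hence, for $i\in J$,

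$$\mathbb E\,\gamma(P,i)=\mathbb E\,\gamma(Q,i)\le2\gamma_i\le\delta/(4L).$$

For the analysis only, apply the twin couplings successively, with fresh randomness, to define two chains:

- $\tilde p_0=p_0$, and $\tilde p_k\in\{0,1\}^P$ is drawn as a twin of $\tilde p_{k-1}+e_{i_k}$, for $k=1,\dots,L$;
- $\tilde q_L=q_0$, and $\tilde q_{k-1}\in\{0,1\}^Q$ is drawn as a twin of $\tilde q_k+e_{i_k}$, for $k=L,\dots,1$.

Given $P$ and $Q$, every member of either chain is uniform on its block. So all $2L$ couplings succeed except with probability $\delta/2$.

Given $P$ and $Q$, the chains are also independent of $p_1,\dots,p_K,q_1,\dots,q_K$. Except with a further probability $2LR/(K+1)\le\delta/2$, Lemma 2 therefore represents each of $\tilde p_1,\dots,\tilde p_L$ by the $p_j$, and each of $\tilde q_1,\dots,\tilde q_L$ by the $q_l$.

Assume all these events. Since $\sigma$ is affine, (2) shows that replacing a pattern by its twin inside any Boolean input changes $F$ by at most $\eta$.

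*The program is feasible.* Let $c_k$ be the representation of $\tilde p_k$. Including the oracle error, entry $l$ of $c_{k-1}^\top M_{i_k}$ is within $3R\eta$ of $F(\tilde p_{k-1}+e_{i_k}+q_l)$. Likewise, entry $l$ of $c_k^\top M$ is within $3R\eta$ of $F(\tilde p_k+q_l)$. These two values of $F$ differ by at most $\eta$, so (4) holds.

*Every solution is accurate.* Take any solution of (4) and put $F_k(y)=\sum_j(c_k)_jF(p_j+y)$. Removing the oracle error gives

$$|F_{k-1}(e_{i_k}+q_l)-F_k(q_l)|\le9R\eta\qquad\text{for all }l.$$

Combine these inequalities using the representation of $\tilde q_k$. Its coefficients have $\ell_1$-norm at most $R$, and it has error at most $2R^2\eta$ in each of $F_{k-1}$ and $F_k$. Hence

$$|F_{k-1}(e_{i_k}+\tilde q_k)-F_k(\tilde q_k)|\le13R^2\eta.$$

Replacing $e_{i_k}+\tilde q_k$ by its twin $\tilde q_{k-1}$ costs at most $R\eta$. The differences now telescope:

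$$|F(p_0+\tilde q_0)-F_L(q_0)|\le14LR^2\eta.$$

The output is within $R\eta$ of $F_L(q_0)$. Adding the $L$ twin relations of the second chain gives

$$\|\sigma(p_0+\tilde q_0)-\sigma(y^\circ+m)\|_\infty\le L\zeta\le\tfrac12.$$

This proves the bounds on $D_g$. By (2), it also gives $|F(p_0+\tilde q_0)-F(y^\circ+m)|\le L\eta$. The three errors sum to at most $16LR^2\eta$. □

## 5 Duplicate-Free Extraction of the Canonical Heads

We return to the assumptions of Section 2.2, with $n\ge H$, and set

$$\beta=b+\Lambda+d+\log_2n,\qquad\eta=2^{-C_1H^2\beta}.$$

Here $C_1$ is a sufficiently large absolute constant. Call a number *moderate* if its absolute value lies between $2^{-O(\beta)}$ and $2^{O(\beta)}$, where the implied constants are absolute and independent of $C_1$.

### 5.1 Rational Atom Recovery

Fix a setting and write $k_g=W_gz$. The setting is *good* if $\|k_g-k_h\|\ge2^{-2b}$ for all $g\ne h$ and, in the positional interface, $|(u'-u)^\top k_g|\ge2^{-3b}$ for all $g$.

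In a good setting, substituting (1) into Lemma 1 gives

$$w_g(e_i)=\kappa_g\exp(t_i^\top k_g),\qquad\frac{a_g(e_i)}{w_g(e_i)}=t_i^\top v_g+\nu_g,\tag{5}$$

where $\kappa_g,\nu_g$ depend on the background $y$ but not on $i$. In the filtered interface,

$$\kappa_g=\frac{\exp(\Lambda)}{D_g(y)},\qquad\nu_g=-\frac{A_g(y)}{D_g(y)}.$$

In the positional interface, put $\lambda=\exp(u^\top k_g)$ and $\lambda'=\exp(u'^\top k_g)$. Then $\kappa_g$ has the extra factor $\lambda'-\lambda$, and $\nu_g$ has the extra term $(\lambda'u'-\lambda u)^\top v_g/(\lambda'-\lambda)$. In both cases $\kappa_g$ and $w_g(e_i)$ are moderate, and $|\nu_g|\le2^{O(\beta)}$.

**Lemma 4 (Stable atom recovery).** *Let $B(s)=\sum_{g\le G}a_g/(1+sw_g)$ with $G\le H$. Suppose that all $a_g$, all $w_g-w_h$ for $g\ne h$, and all $1+sw_g$ for $s=1,\dots,2H$ are moderate. There is an absolute constant $C_0$ such that, given $B(1),\dots,B(2H)$ to within $\epsilon\le2^{-C_0H^2\beta}$, one can compute $G$ and the unordered pairs $(w_g,a_g)$ to within $2^{C_0H^2\beta}\epsilon$ in polynomial time.*

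*Proof.* See Appendix A. □

### 5.2 Matched Atom Sets

Wang et al. call $\{(a^\top W_gz,\ a^\top v_g)\}_g$ the *atom set* of a direction $a$. We now obtain the atom sets of two differences of public vectors, with their heads matched. The matching uses additivity, as in [14].

**Proposition 1 (Atom sets without duplicates).** *In each good setting there is a set of $O(H^{13}\beta)$ exceptional slots with the following property. Let $i_0,i_1,i_2$ be distinct slots outside it, and put $\Delta_j=t_{i_j}-t_{i_0}$. A polynomial-time non-adaptive procedure returns, with probability at least $3/4$, the list*

$$\big\{(\Delta_1^\top k_g,\ \Delta_1^\top v_g,\ \Delta_2^\top k_g,\ \Delta_2^\top v_g)\big\}_{g\le G}$$

*up to order, with entrywise error at most $2^{-10\beta}$.*

*Proof.* *Exceptional slots.* Set $T=20H^3$. Apply Theorem 2 with $r=3$, $L=2H(T+1)$ and $\delta=1/(100H)$. It excludes $O(H^{13}\beta)$ slots.

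Call slot $i$ *degenerate* for a background $y$ if one of the numbers

$$t_i^\top v_g+\nu_g,\qquad t_i^\top(k_g-k_h)+\ln|\kappa_g/\kappa_h|\quad(g<h)$$

has absolute value below $2^{-3b}$. By (S1), each background has at most $H^2d$ degenerate slots. Let $y$ have independent bits of mean $1/6$. At most $120H^2d$ slots are degenerate with probability above $1/120$, and we exclude these too.

*The procedure.* Let $J=\{i_0,i_1,i_2\}$ and draw $\ell$ uniformly from $\{1,\dots,T\}$. Use the five probes

$$m\in\{e_{i_0},\ e_{i_1},\ e_{i_2},\ e_{i_0}+\ell e_{i_1},\ e_{i_0}+\ell e_{i_2}\}.$$

With one table, run Algorithm 1 on $sm$ for each probe and each $s=1,\dots,2H$. The value $F(y^\circ)$ is read from the table. Except with probability $1/10$, we obtain all $10H$ values $B_m(s)$ to within $17LR^2\eta$. On the same event, all the numbers $1+sw_g(m)=D_g(y^\circ+sm)/D_g(y^\circ)$ are moderate.

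*Single probes.* The background $y^\circ$ is distributed as $y$ conditioned on vanishing on $J$, an event of probability at least $1/2$. So no slot of $J$ is degenerate, except with probability $3\cdot2/120=1/20$. By (5), the numbers $a_g(e_i)$ and $w_g(e_i)-w_h(e_i)$ are then moderate for $i\in J$ and $g\ne h$.

*Mixed probes.* For $j=1,2$, consider the numbers $a_g(e_{i_0}+\ell e_{i_j})$ and

$$w_g(e_{i_0})+\ell\,w_{g'}(e_{i_j})-w_h(e_{i_0}+\ell e_{i_j}),\tag{6}$$

where $g,g',h$ are not all equal. There are at most $2H^3$ of them. Each has the form $\alpha+\ell\alpha'$, where $\mu=\max(|\alpha|,|\alpha'|)$ is moderate.

At most one $\ell\le T$ satisfies $|\alpha+\ell\alpha'|<\mu/(3T)$, since two such values would give $|\alpha'|<2\mu/(3T)$ and then $|\alpha|<\mu$. So all these numbers are moderate, except with probability $2H^3/T=1/10$. The case $g=g'$ of (6) shows that the mixed probes also have separated $w_g$.

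*Decoding.* The total failure probability is at most $1/4$. Otherwise Lemma 4 applies to all five probes. Expression (6) is zero when $g=g'=h$ and moderate in every other case. For large $C_1$, testing it therefore matches the pairs recovered at $i_j$ with those recovered at $i_0$. Finally, (5) gives

$$\Delta_j^\top k_g=\ln\frac{w_g(e_{i_j})}{w_g(e_{i_0})},\qquad\Delta_j^\top v_g=\frac{a_g(e_{i_j})}{w_g(e_{i_j})}-\frac{a_g(e_{i_0})}{w_g(e_{i_0})}.$$

These operations amplify errors by at most $2^{O(\beta)}$, so a large $C_1$ gives the stated accuracy. □

The list being estimated does not depend on the background. We can therefore reduce the failure probability to any $\delta'$ with $O(\log(1/\delta'))$ independent runs. Keep an output that agrees, up to order and to within $2\cdot2^{-10\beta}$, with more than half of the outputs. If most runs are correct, such an output exists and has error at most $3\cdot2^{-10\beta}$.

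### 5.3 From Atoms to Parameters

**Theorem 3 (Duplicate-free extraction).** *There is an absolute constant $C$ such that the following holds under the assumptions of Section 2.2. Suppose*

$$n\ge C\,H^{13}d^2\beta,$$

*and, in the positional interface, that there are at least $CH^2d^2$ symbols. Then a non-adaptive attack recovers $G$ and all $(W_g,v_g)$, up to order and to within $2^{-b-2}$, with probability at least $0.9$. It makes $\mathrm{poly}(H,\beta)$ queries and needs $O(H^2\beta)$ bits of each output. Its running time is polynomial in $n$ and the bit length of the public lists.*

In particular, parameters with $b$ fractional bits are recovered exactly by rounding.

*Proof.* Choose $d+1$ distinct query tokens at random, and run one round for each. In the positional interface, also choose $u,u'$ independently at random in each round.

*The settings are good.* If $\|W\|\ge2^{-b}$, then $\|W^\top\xi\|\ge2^{-b}$ for some unit vector $\xi$. By (S1), $\|Wz\|\ge2^{-2b}$ for all but $d$ query tokens. Apply this to each $W_g-W_h$. In the positional interface, apply it also to each $W_g$, and then apply (S1) to $u'\mapsto(u'-u)^\top k_g$. A union bound shows that all settings are good except with probability $O(1/C)$.

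*One round.* Choose distinct random slots $i_0,\dots,i_{d+1}$. One of them is exceptional with probability $O(dH^{13}\beta/n)$. By (S1), the fingerprints

$$(t_{i_{d+1}}-t_{i_0})^\top k_g,\qquad g=1,\dots,G,$$

are $2^{-3b}$-separated except with probability $O(H^2d/n)$. Over all rounds, these probabilities sum to $O(1/C)$.

For $j=1,\dots,d$, apply Proposition 1 to $(i_0,i_{d+1},i_j)$, amplified to failure probability $1/(100d(d+1))$. The fingerprints label the heads consistently across these $d$ calls. For every head we now know $(t_{i_j}-t_{i_0})^\top k_g$ and $(t_{i_j}-t_{i_0})^\top v_g$ for $j=0,\dots,d$. By (S2), we obtain $k_g=W_gz$ and $v_g$ to within $3\cdot2^{b-10\beta}$.

*Combining the rounds.* The value vectors are $2^{-b}$-separated, so they label the heads across rounds. For each head, the map $z\mapsto W_gz$ is now known at $d+1$ members of a spread list. Applying (S2) to $z\mapsto\xi^\top W_gz$, for every unit $\xi$, shows that interpolation gives $W_g$ to within $3\cdot2^{2b-10\beta}\le2^{-b-2}$. For large $C$, the total failure probability is below $0.1$.

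*Cost.* There are $O(d^2\log(2d))$ tables, all chosen before any answer is seen. Each takes $4(K+1)^2$ queries, with $R=O(H^3\beta^2)$ and $K=O(H^8\beta^2)$. The remaining work is linear programming, Lemma 4, logarithms and linear algebra, on numbers of polynomial bit length. □

### 5.4 Discussion

**Other encodings and secret embeddings.** Theorem 2 uses only Definition 4. It therefore also covers secret embeddings, rotary encodings and position-dependent score biases. In each case, changing the symbol at one fixed position changes one summand of each numerator and denominator. For a single layer, this restores the rational response (3) that positional encoding removes from literal repetitions [6]. The public vectors are needed only in Section 5.

**Coincident value vectors.** The separation of the $v_g$ from one another is used only to combine rounds. Without it, each round still recovers $\{(W_gz,v_g)\}_g$, and hence the model on all prompts ending in $z$. Wang et al. handle coincident values by perturbing $z$, which a finite vocabulary does not permit.

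**Limitations.** We have not optimized the exponents and report no experiments. The size bound in Theorem 3 exceeds present vocabularies and context lengths, so the theorem is an asymptotic break of the two defenses. It leaves a polynomial gap above the case $n=d$ of Theorem 1.

## 6 Conclusions

Removing duplicate tokens from an interface does not remove the rational structure that they expose. An $H$-head layer compresses a long prompt into $2H$ numbers, and at any fixed precision those numbers can be sensitive to the presence of only a bounded number of tokens. Every other token can be duplicated synthetically. When the vocabulary or context is polynomially large, this suffices to recover the whole canonical representative.

**Future work.** It would be useful to locate the vocabulary size at which the filter stops working. Another question is whether duplicates can be synthesized efficiently when a biased feed-forward network follows the heads. Lemma 3 extends to that case with a larger state, but our proof of Lemma 2 uses the linear readout.

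## A Proof of the Stable Atom Recovery Lemma

*Proof.* We use a Loewner pencil [15]. For $j\le H$, index rows by $s\in\{1,\dots,j\}$ and columns by $s'\in\{H+1,\dots,H+j\}$, and form

$$U_j=\Big[\frac{sB(s)-s'B(s')}{s-s'}\Big],\qquad V_j=\Big[\frac{B(s')-B(s)}{s-s'}\Big].$$

Let $Y_j=[1/(1+sw_g)]$ and $Y_j'=[1/(1+s'w_g)]$, both of size $j\times G$. Direct substitution gives

$$U_j=Y_j\,\mathrm{diag}(a_g)\,Y_j'^\top,\qquad V_j=Y_j\,\mathrm{diag}(a_gw_g)\,Y_j'^\top.$$

Thus $\det U_j=0$ for $j>G$. Cauchy's determinant formula gives

$$|\det Y_G|=\frac{\prod_{s_1<s_2\le G}(s_2-s_1)\prod_{g<h}|w_g-w_h|}{\prod_{s,g\le G}|1+sw_g|}\ge2^{-O(H^2\beta)},$$

and the same bound holds for $Y_G'$. Hence $|\det U_G|\ge2^{-O(H^2\beta)}$.

All entries of $U_j$ and $V_j$ are at most $2^{O(\beta)}$. The input errors therefore change $\det U_j$, and each coefficient of $\det(\lambda U_j-V_j)$, by at most $2^{O(H\beta)}\epsilon$. For large $C_0$, a threshold identifies $G$ as the largest $j$ with $\det U_j\ne0$, or as $0$ if there is none. We then obtain the coefficients of

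$$\chi(\lambda)=\frac{\det(\lambda U_G-V_G)}{\det U_G}=\prod_{g=1}^G(\lambda-w_g)$$

to within $2^{O(H^2\beta)}\epsilon$.

If $\tau\le1$ is less than half the least distance between roots, the values $\chi(w_g\pm\tau)$ have opposite signs and size at least $\tau\,2^{-O(H\beta)}$. Since $|w_g|\le2^{O(\beta)}$, the computed polynomial keeps these signs for some $\tau=2^{O(H^2\beta)}\epsilon$. It thus has exactly one root within $\tau$ of each $w_g$. Bisection with Sturm sequences finds these roots in polynomial time.

Finally, solve $Y_G\,(a_g)_g=(B(s))_{s\le G}$ using the approximate roots. By Cramer's rule, $\|Y_G^{-1}\|\le2^{O(H^2\beta)}$, so the error in the $a_g$ is again at most $2^{O(H^2\beta)}\epsilon$. □
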